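\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,float}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\title{Sharp and Non-Adaptive Bounds for List Replicable Bias Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm that estimates the biases of $d$ coins is $(k,\eps,\delta)$-list replicable if, with probability at least $1-\delta$, it returns one of $k$ vectors that depend only on the biases and have $\ell_\infty$ error at most $\eps$. Chen, Bastan, Pavan and Vinodchandran determined the sample complexity of this task up to polylogarithmic factors. Their algorithm is adaptive, and they asked whether a non-adaptive one can match it at list size $d+1$.

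For every fixed $\gamma>0$ and all $k\in[d^{1+\gamma},2^d]$, we determine the sample complexity up to a constant factor. It is
\[\Theta\left(\frac{d^2\log(k/\delta)}{\eps^2\log^2k}+\frac{d\log(d/\delta)}{\eps^2}\right),\]
and it is attained non-adaptively. At list size $d+1$ we answer their question for every fixed $\delta$, with a non-adaptive algorithm that uses $O(d^2/\eps^2)$ samples. The previous non-adaptive bound was cubic in $d$. With adaptivity we obtain $O(d^2\eps^{-2}\log(1/\delta))$ for all $\delta$. The main new tool is a cover of $\R^d$ by sets of bounded $\ell_\infty$ diameter in which every Euclidean ball of radius $\Omega_\eta(1/\sqrt d)$ meets at most $(1+\eta)d$ sets.
\end{abstract}

\section{Introduction}
Two runs of a statistical algorithm see different samples and usually give different answers. List replicability \cite{DPVV,CMY} limits this variation by asking that almost all runs land in one short list of correct answers. Its basic test case is the estimation of the biases of $d$ coins, each to within $\eps$. When the failure probability $\delta$ is small, the shortest possible list for this problem has $d+1$ entries \cite{DPVV}.

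Chen, Bastan, Pavan and Vinodchandran \cite{CBPV} recently proved that lists of size $k\in[d+1,2^d]$ cost $\widetilde\Theta\bigl(d^2/(\eps^2\log k)\bigr)$ tosses. Their bounds differ by a factor of $\log^3d$ for fixed $\delta$ and general $k$, and the lower bound does not depend on $\delta$. For lists of polynomial size, this gap is larger than the saving $\log k$ that the bound describes. Their algorithm also has to look at earlier outcomes to decide which coins deserve more tosses. This leaves the following question.
\begin{center}
\textit{What is the exact order of the sample complexity, and is adaptivity needed to attain it?}
\end{center}

We settle both parts for $k\ge d^{1+\gamma}$, in all four parameters $d,k,\eps,\delta$. In this range adaptivity saves at most a constant factor. At $k=d+1$, we show that $O(d^2/\eps^2)$ non-adaptive tosses suffice for every fixed $\delta$. This answers the open problem of \cite{CBPV} for fixed $\delta$, and it is a factor $\log d$ below their adaptive bound. The constant here grows quickly as $\delta\to0$. The dependence on $\delta$ becomes logarithmic if we allow either adaptivity or a list of size $(1+\eta)d$.

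\section{Related Works}
\paragraph{List replicability.} The algorithms of \cite{DPVV,WDPRV} round the empirical means with a secluded partition, that is, a partition in which every small $\ell_\infty$ ball meets few cells. They are non-adaptive, and they use $\widetilde O(d^3/\eps^2)$ samples for lists of polynomial size. The closest work to ours is \cite{CBPV}. Our lower bound refines its argument, and our adaptive algorithm uses its canonical list. Our non-adaptive algorithms follow a different route.

\paragraph{$\rho$-replicability and foams.} In the model of \cite{ILPS}, two runs share their internal randomness and must agree with high probability. Hopkins et al.\ \cite{HIKLY} relate mean estimation in that model to tilings of small surface area, such as the spherical cubes of \cite{KORW}. We borrow the idea that round cells resist sampling noise better than cubes do. Our cells come from the Cheeger-type construction of Alon and Klartag \cite{AK}. Small surface area controls an average bias vector, whereas a list must be short at every bias vector.

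\paragraph{Coverings and sparse partitions.} Erd\H{o}s and Rogers \cite{ER} covered $\R^d$ by translates of any convex body with multiplicity $O(d\log d)$. Sparse partitions \cite{Fil,CFJ} give a robust version: a set that is $\Gamma$ times smaller in diameter than the cells meets $e^{O(d/\Gamma)}\cdot O(d\log d)$ of them. Our cover for large $k$ is a construction of this type. For lists of size near $d$ we must remove the factor $\log d$ and bring the leading constant close to $1$. A recent preprint \cite{OAI} shows that, for some bodies, translates alone cannot avoid the logarithm. We instead allow the random construction to fail on small clusters and repair these separately, in the spirit of Beck \cite{Beck}. To bound the clusters we adapt the binary tree renormalization of Sznitman, in the form given by R\'ath \cite{Rath}.

\section{Preliminaries}
\subsection{Notation}
Throughout, $d\ge2$ and $\eps,\delta\in(0,1/8)$. We write $|x|$ for the Euclidean norm, $B$ for the closed Euclidean unit ball, and $\mathbf 1$ for the all-ones vector. Distances, balls and Lipschitz constants are Euclidean unless stated otherwise. The standard normal distribution function is $\Phi$. Implied constants are absolute, except for parameters shown as subscripts.

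\subsection{Sampling Algorithms}
There are $d$ coins with an unknown bias vector $p\in[0,1]^d$. An algorithm repeatedly selects a coin and sees an independent toss of it. The selection may depend on internal randomness and on earlier outcomes. We write $N_i$ for the number of tosses of coin $i$ and $Y$ for the output. The sample complexity $N$ is the worst-case value of $\sum_iN_i$. The algorithm is \emph{non-adaptive} if the numbers $N_i$ are fixed in advance. We count samples only, and make no claim about the running time of our non-adaptive algorithms.

\subsection{List Replicable Algorithms}
\begin{definition}[\cite{DPVV}]
An algorithm is \emph{$(k,\eps,\delta)$-list replicable} if every $p\in[0,1]^d$ has a set $L_p\subseteq p+[-\eps,\eps]^d$ of at most $k$ points such that $\Pr(Y\in L_p)\ge1-\delta$ when the bias vector is $p$.
\end{definition}

We use the following result in bounded dimension.
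\begin{theorem}[Theorem 5.2 of \cite{DPVV}]\label{thm:old}
There is a non-adaptive $(d+1,\eps,\delta)$-list replicable algorithm with $N=O\bigl(\frac{d^3}{\eps^2}\log\frac d\delta\bigr)$.
\end{theorem}

\section{Contributions}
Define
\[\mathcal N(d,k,\eps,\delta)=\frac{d^2\ln(k/\delta)}{\eps^2\ln^2k}+\frac{d\ln(d/\delta)}{\eps^2}.\]
The first two results show that this is the order of the sample complexity for $k\in[d^{1+\gamma},2^d]$.

\begin{theorem}\label{thm:lower}
For every $k\ge d+1$, every $(k,\eps,\delta)$-list replicable algorithm, adaptive or not, has $N=\Omega(\mathcal N(d,k,\eps,\delta))$.
\end{theorem}

\begin{theorem}\label{thm:klist}
For every $\gamma>0$ and every integer $k\in[d^{1+\gamma},2^d]$, there is a non-adaptive $(k,\eps,\delta)$-list replicable algorithm with $N=O_\gamma(\mathcal N(d,k,\eps,\delta))$.
\end{theorem}

The other two results concern the shortest lists.

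\begin{theorem}\label{thm:nonadaptive}\leavevmode
\begin{enumerate}
\item For every $\eta\in(0,1)$, there is a non-adaptive $(\lceil(1+\eta)d\rceil,\eps,\delta)$-list replicable algorithm with $N\le(2/\eta)^{O(1/\eta)}\cdot\frac{d^2}{\eps^2}\ln\frac1\delta$.
\item There is a non-adaptive $(d+1,\eps,\delta)$-list replicable algorithm with $N\le(1/\delta)^{O(1/\delta)}\cdot\frac{d^2}{\eps^2}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:adaptive}
There is a deterministic adaptive $(d+1,\eps,\delta)$-list replicable algorithm with $N=O\bigl(\frac{d^2}{\eps^2}\log\frac1\delta\bigr)$.
\end{theorem}

Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}, and the upper bounds in Section~\ref{sec:upper}. The tables compare them with earlier work.

\begin{table}[H]
\centering\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\toprule
Reference & Lower bound & Adaptive upper bound & Non-adaptive upper bound\\
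\midrule
\cite{DPVV} & --- & --- & $d^3\log\frac d\delta$\\
\cite{CBPV} & $\frac{d^2}{\log d}$ & $d^2\log\frac d\delta\log\frac1\delta$ & ---\\
This work & $\frac{d^2\log(d/\delta)}{\log^2d}$ & $d^2\log\frac1\delta$ & $(1/\delta)^{O(1/\delta)}\,d^2$\\
\bottomrule
\end{tabular}
\caption{Bounds on $\eps^2N$ for $k=d+1$, up to constant factors.}
\end{table}

\begin{table}[H]
\centering\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\toprule
Reference & Lower bound & Upper bound\\
\midrule
\cite{CBPV} & $\frac{d^2}{\log k}$ & $\frac{d^2\log d}{\log k}\log^2\frac d\delta$ (adaptive)\\
This work & $\frac{d^2\log(k/\delta)}{\log^2k}+d\log\frac d\delta$ & $\frac{d^2\log(k/\delta)}{\log^2k}+d\log\frac d\delta$ (non-adaptive)\\
\bottomrule
\end{tabular}
\caption{Bounds on $\eps^2N$ for $k\in[d^{1+\gamma},2^d]$, up to factors that depend only on $\gamma$.}
\end{table}

\section{Lower Bound}\label{sec:lower}
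\subsection{Neighborhood Sperner and Change of Measure}
We use two known results.

\begin{theorem}[Theorem 1.8 of \cite{WDPRV}, rescaled]\label{thm:sperner}
Color the cube $[a,a+s]^d$ so that no color appears on two opposite faces, and let $0<r\le s/2$. Then some point of the cube has at least $\bigl(1+\frac{2r}{3s}\bigr)^d$ colors within $\ell_\infty$ distance $r$.
\end{theorem}

\begin{lemma}[Section 5.3 and Appendix B of \cite{CBPV}]\label{lem:change}
Let $P$ and $Q$ be the laws of the transcript of a possibly adaptive $N$-sample algorithm under bias vectors $p\in[\frac14,\frac34]^d$ and $q\in[0,1]^d$. Every event $E$ satisfies
\[P(E)\ge Q(E)^2\exp\left(-\tfrac{16}3N\|p-q\|_\infty^2\right).\]
\end{lemma}

\subsection{Proof Overview}
The proof in \cite{CBPV} colors each bias vector by its most likely output and finds a vector $p$ with many colors nearby. It then uses that the probabilities of these outputs under $p$ sum to at most $1$. We use that all but $k$ of them lie outside $L_p$, so that their probabilities sum to at most $\delta$. This gives the first term of $\mathcal N$. The second term is the cost of accuracy alone. Bounds of that kind are standard (compare \cite{FRPU}), and we include a proof that covers adaptive algorithms.

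\subsection{\texorpdfstring{Lower Bound for $k$-List Replicable Algorithms}{Lower Bound for k-List Replicable Algorithms}}
\begin{lemma}\label{lem:accuracy}
If $\Pr(\|Y-p\|_\infty\le\eps)\ge1-\delta$ for every $p$, then $N=\Omega\bigl(\frac d{\eps^2}\log\frac d\delta\bigr)$.
\end{lemma}
\begin{proof}
For $v\in\{\pm1\}^d$, let $P_v$ be the law of the transcript under $p_v=\frac12\mathbf 1+2\eps v$. The events $E_v=\{\|Y-p_v\|_\infty\le\eps\}$ are disjoint. Let $v^i$ be $v$ with coordinate $i$ flipped. The KL divergence between coins of biases $\frac12\pm2\eps$ is at most their $\chi^2$ divergence, which is at most $86\eps^2$. The chain rule and data processing give
\[86\eps^2\EE_v[N_i]\ge\mathrm{D_{KL}}(P_v\,\|\,P_{v^i})\ge\frac78\ln\frac1{P_{v^i}(E_v)}-\ln2.\]
Over uniform $(v,i)$, the mean of $P_{v^i}(E_v)$ equals the mean of $P_v(E_{v^i})$, which is at most $\delta/d$. Averaging and applying Jensen's inequality, we get $86\eps^2N/d\ge\frac78\ln\frac d\delta-\ln2\ge\frac12\ln\frac d\delta$.
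\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:accuracy} gives the second term of $\mathcal N$. If $\ln(2k)>d/20$, it also gives the first, because then $d^2\ln(2k/\delta)/\ln^2(2k)\le20d+400\ln(1/\delta)$.

Otherwise $r=40\eps\ln(2k)/d$ is at most $2\eps$. Color each $q\in[\frac12-2\eps,\frac12+2\eps]^d$ by a most likely element of $L_q$. This element has probability at least $1/(2k)$ under $q$. It is also within $\ell_\infty$ distance $\eps$ of $q$, so opposite faces share no color. By Theorem~\ref{thm:sperner}, some $p$ in this cube has at least
\[\left(1+\frac r{6\eps}\right)^d\ge e^{dr/(10\eps)}=(2k)^4\]
colors within $\ell_\infty$ distance $r$. At least $(2k)^3$ of them are not in $L_p$. Applying Lemma~\ref{lem:change} to each of these gives
\[\delta\ge(2k)^3\cdot(2k)^{-2}e^{-16Nr^2/3}.\]
Hence $N\ge\frac3{16r^2}\ln\frac{2k}\delta$, which is of the order of the first term.
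\end{proof}

\section{Upper Bound}\label{sec:upper}
\subsection{Proof Overview}
After $n$ tosses of each coin, the empirical mean is at distance about $\sqrt{d/n}$ from $p$. Its distance to any one fixed set, however, fluctuates by only about $1/\sqrt n$ once a little Gaussian noise is added. So it is enough to find a cover in which every \emph{Euclidean} ball of radius about $1/\sqrt n$ meets few sets. Section~\ref{sec:covers} makes this precise.

For large $k$ we use random translates of a convex body with small surface area. To leave no holes, the translates must cover an average point about $d\log d$ times, which is too often for a list of size $d+1$.

For short lists we lower the density to $O_\eta(d)$. Each translate gives every point a Lipschitz score, and a point is assigned to the translates with the lowest scores. This works except near holes and near points where more than $(1+\eta)d$ scores agree to within a small constant $\lambda$. Such a tie has probability roughly $\lambda^{(1+\eta)d}$. A unit ball contains roughly $\lambda^{-d}$ essentially different places where it could occur. The surplus factor $\lambda^{\eta d}$ does not rule out failures, but it confines them to clusters of polylogarithmic diameter. Two points of a cluster differ substantially in few coordinates, so shifted grids cover the clusters at little cost.

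\subsection{Covers and Rounding}\label{sec:covers}
\begin{definition}
Let $m,k\in\mathbb N$ and $r>0$. An \emph{$(m,k,r)$-cover} is a countable indexed family of Borel sets $A_y\subseteq c_y+[-2,2]^d$, with centers $c_y\in\R^d$, such that
\begin{enumerate}
\item every point of $\R^d$ lies in $A_y$ for at least $m$ indices $y$;
\item every open ball of radius $r$ meets $A_y$ for at most $k$ indices $y$.
\end{enumerate}
\end{definition}

Call a random vector $X$ \emph{$\sigma$-concentrated} if it has a smooth density $e^{-V}$ with $\nabla^2V\succeq\sigma^{-2}I$. For such $X$, the isoperimetric inequality of Bakry and Ledoux \cite{BL} states that every Borel set $A$ and every $t>0$ satisfy
\[\Phi^{-1}\bigl(\Pr(\dist(X,A)<t)\bigr)\ge\Phi^{-1}\bigl(\Pr(X\in A)\bigr)+t/\sigma.\]

\begin{lemma}\label{lem:iso}
Let $X$ be $\sigma$-concentrated, let $f$ be $1$-Lipschitz, and suppose $\Pr(f(X)<a)\le\frac12$. Then for $t>0$,
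\[\Pr(f(X)\le a-t)\le e^{-t^2/(2\sigma^2)}\Pr(f(X)<a).\]
\end{lemma}
\begin{proof}
We may assume $\Pr(f(X)<a)=\Phi(-v)$ with $0\le v<\infty$. The open $t$-neighborhood of $\{f\le a-t\}$ lies in $\{f<a\}$, so the left side is at most $\Phi(-v-t/\sigma)$. For $v,s\ge0$, shifting the variable in the Gaussian integral gives $\Phi(-v-s)\le e^{-s^2/2}\Phi(-v)$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\hat p$ be the vector of empirical means after $n$ tosses of each coin, and let $G$ be an independent standard Gaussian vector. Then $\hat p+G/\sqrt n$ is $\sqrt{4/(3n)}$-concentrated.
\end{lemma}
\begin{proof}
The coordinates are independent, so consider one of them. Its density $f(x)$ is proportional to $\sum_jb_je^{-(nx-j)^2/(2n)}$, where $b$ is a binomial law on $\{0,\dots,n\}$. Differentiating twice gives $(\ln f)''(x)=-n+\Var(\pi)$, where $\pi$ is the law with $\pi_j\propto b_je^{-(nx-j)^2/(2n)}$. It suffices to show $\Var(\pi)\le n/4$, which is trivial if the bias is $0$ or $1$.

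Otherwise we use a standard comparison (see \cite{Whitt}). Let $b'$ be the binomial law on $\{0,\dots,n\}$ with the same mean as $\pi$. Since $\ln(\pi_j/b'_j)$ is concave in $j$, the indices with $\pi_j\ge b'_j$ form a nonempty integer interval $[j_0,j_1]$. Every term of $\sum_j(\pi_j-b'_j)(j-j_0)(j-j_1)$ is then at most $0$. The sum equals $\Var(\pi)-\Var(b')$, and $\Var(b')\le n/4$.
\end{proof}

\begin{algorithm}[ht]
\caption{Non-adaptive rounding with a cover}\label{alg:cover}
Toss each coin $n$ times and set $X\gets\hat p+G/\sqrt n$\;
Choose $y$ uniformly among the indices with $4X/\eps\in A_y$\;
\Return $\eps c_y/4$\;
\end{algorithm}

\begin{lemma}\label{lem:reduction}
Given an $(m,k,r)$-cover, Algorithm~\ref{alg:cover} is $(k+m-1,\eps,\delta)$-list replicable for some
\[n=O\left(\frac1{\eps^2r^2}\log\frac k{m\delta}+\frac1{\eps^2}\log\frac d\delta\right).\]
\end{lemma}
\begin{proof}
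By Lemma~\ref{lem:smooth}, $W=4X/\eps$ is $\sigma$-concentrated with $\sigma^2=64/(3n\eps^2)$. Take the least $n$ for which
\[\beta:=e^{-r^2/(8\sigma^2)}\le\frac{\delta m}{2k}\qquad\text{and}\qquad2de^{-n\eps^2/10}\le\frac\delta2.\]
Fix $p$, discard the empty sets of the cover, and put $f_y=\dist(W,A_y)$. The second property of a cover gives $\sum_y\Pr(f_y<r)\le k$. Let
\[S=\{y:\Pr(f_y<r/2)>1/2\}.\]
For $y\in S$, Lemma~\ref{lem:iso} applied to minus the distance gives $\Pr(f_y\ge r)\le\beta/2$. Therefore
\[|S|\le\frac k{1-\beta/2}\le k(1+\beta)<k+m.\]
For $y\notin S$, the same lemma gives $\Pr(W\in A_y)\le\beta\Pr(f_y<r/2)$. The algorithm chooses $y$ with probability at most $\Pr(W\in A_y)/m$. So it chooses an index outside $S$ with probability at most $\beta k/m\le\delta/2$.

Each coordinate of $X-p$ is subgaussian with variance proxy $5/(4n)$. Hence $\|X-p\|_\infty\le\eps/2$ except with probability $2de^{-n\eps^2/10}\le\delta/2$. Also $\|Y-X\|_\infty\le\eps/2$ always. Thus $L_p=\{\eps c_y/4:y\in S\}\cap(p+[-\eps,\eps]^d)$ is a valid list.
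\end{proof}

\subsection{Random Translates of a Round Body}\label{sec:body}
Assume $d\ge16$. The surface area argument in the next proof is that of \cite{AK}, with a different test function.

\begin{lemma}\label{lem:body}
There is a symmetric convex body $K\subseteq[-1,1]^d$ whose enlargements $K_s=K+\frac s{\sqrt d}B$ satisfy
\begin{enumerate}
\item $\vol(K_s)\le e^{4s}\vol(K)$ for all $s\ge0$;
\item $\vol(K_4\cap(K_4+v))\le e^{-|v|^2/64}\vol(K_4)$ for all $v\in\R^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F(x)=\prod_i(1-x_i^2)^2$ on $[-1,1]^d$. Direct integration gives $\int|\nabla F|^2/F=10d\int F$, so $\int|\nabla F|\le4\sqrt d\int F$ by Cauchy--Schwarz. By the coarea formula, there is $a\in(0,1)$ such that $K=\{F\ge a\}$ has surface area at most $4\sqrt d\vol(K)$.

Call a closed set \emph{$2$-convex} if, whenever it contains $x$ and $y$, it contains every $w$ with $w_i^2\le(x_i^2+y_i^2)/2$ for all $i$. Such a set is convex and symmetric. The set $K$ is $2$-convex because $\ln F$ is a concave decreasing function of $(x_1^2,\dots,x_d^2)$. Balls centered at $0$ are also $2$-convex. Minkowski sums of compact sets preserve the property, by the triangle inequality in $\R^2$ applied in each coordinate. So every $K_s$ is $2$-convex.

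By the Brunn--Minkowski inequality, $\ln\vol(K_s)$ is concave in $s$. Its derivative at $0$ is at most $4$, which proves item 1.

For item 2, the intersection is a translate of $E=\{x:x\pm v/2\in K_4\}$. Let $x\in E$. Since $K_4\subseteq[-2,2]^d$, we have $|x_i|\le2$ and $|v_i|\le4$. Thus
\[x_i^2\left(1+\frac{v_i^2}{16}\right)\le x_i^2+\frac{v_i^2}4=\frac{(x_i+v_i/2)^2+(x_i-v_i/2)^2}2.\]
So the diagonal matrix with entries $(1+v_i^2/16)^{1/2}\ge e^{v_i^2/64}$ maps $E$ into $K_4$. Comparing volumes finishes the proof.
\end{proof}

For $M>0$, let $\nu$ be Lebesgue measure on $\R^d\times[0,1]$ multiplied by $M/\vol(K)$. Take a Poisson process of intensity $\nu$ on $[0,d)^d\times[0,1]$ and extend it periodically under $d\Z^d$. We call the result $\{(z_i,u_i)\}$ the \emph{process of density $M$}. If $U\subseteq\R^d$ has $\ell_\infty$ diameter less than $d$, then its restriction to $U\times[0,1]$ is a Poisson process of intensity $\nu$.

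\begin{lemma}\label{lem:counts}
Let $0\le s\le d$. Each of the following holds with probability at least $1-d^{-d}$.
\begin{enumerate}
\item Every translate of $K_s$ contains at most $2Me^{4(s+1)}+3d\ln d$ of the points $z_i$.
\item If $M\ge3d\ln d$, the sets $z_i+K_1$ cover $\R^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every $x$ is within $1/\sqrt d$ of some $x'\in\frac1d\Z^d$, and then $x+K_s\subseteq x'+K_{s+1}$ and $x'+K\subseteq x+K_1$. The number of points in $x'+K_{s+1}$ is Poisson with mean $\mu\le Me^{4(s+1)}$. It exceeds $2\mu+3d\ln d$ with probability at most $e^{(e-1)\mu-2\mu-3d\ln d}\le d^{-3d}$. The set $x'+K$ contains no point with probability $e^{-M}$. A union bound over the $d^{2d}$ choices of $x'$ in one period proves both items.
\end{proof}

\subsection{\texorpdfstring{Non-Adaptive Upper Bound for $(d+1)$-List Replicable Algorithms}{Non-Adaptive Upper Bound for (d+1)-List Replicable Algorithms}}\label{sec:short}
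Let $\eta\in(0,1/8]$ and let $C_0$ be a sufficiently large absolute constant. Define the parameters
\[\Lambda=\frac{C_0}\eta\ln\frac1\eta,\qquad\lambda=e^{-\Lambda},\qquad\rho=\eta\lambda,\qquad m=\lceil\eta d\rceil,\qquad r=\frac\lambda{4\sqrt d}.\]

\begin{theorem}\label{thm:cover}
If $d\ge e^\Lambda$, then there is an $(m,\lfloor(1+2\eta)d\rfloor+3m,r)$-cover of $\R^d$.
\end{theorem}

Under this hypothesis $1/\eta\le\Lambda\le\ln d$. By the choice of $C_0$, we may assume that $\Lambda$ and $d$ exceed any given absolute constant.

Take the process of density $M=\Lambda^2d$. The \emph{score} of index $i$ at $x$ is
\[\phi_i(x)=u_i+\sqrt d\,\dist(x-z_i,K).\]
It is convex and $\sqrt d$-Lipschitz, and $\phi_i(x)\le s$ implies $x-z_i\in K_s$. Let $h$ be a centered Gaussian vector with covariance $\frac{\rho^2}dI$.

\begin{definition}
A point $x$ is \emph{typical} if
\begin{enumerate}
\item[(T1)] at least $3d$ indices have $\phi_i(x)\le1$, and
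\item[(T2)] every closed interval of length $3\lambda$ in $(-\infty,3]$ contains $\phi_i(x)$ for at most $(1+\eta)d$ indices.
\end{enumerate}
It is \emph{good} if $\Pr_h(x+h\text{ is not typical})\le d^{-2}$, and \emph{bad} otherwise. Join two bad points if their distance is at most $1$. The connected components of this graph are the \emph{clusters}.
\end{definition}

The probability in this definition is continuous in $x$. So the clusters are open, and there are countably many. The following estimate is proved in Appendix~\ref{app:clusters}.

\begin{lemma}\label{lem:clusters}
With probability at least $1-d^{-d}$, every cluster has diameter at most $\Delta=648\ln^4d$.
\end{lemma}

Fix an outcome of the process that satisfies Lemma~\ref{lem:clusters} and item 1 of Lemma~\ref{lem:counts} with $s=2$. At every point, at most $2e^{12}\Lambda^2d+3d\ln d\le d^2$ scores are then less than $2$. From here on, probabilities are over $h$ only.

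Let $\psi_i(x)$ be the smallest median of $\phi_i(x+h)$. The function $\psi_i$ is $\sqrt d$-Lipschitz, because $x\mapsto\phi_i(x+h)$ is so for every $h$. Moreover $\psi_i\ge\phi_i$. Indeed, if $a<\phi_i(x)$, then a hyperplane strictly separates $x$ from the closed convex set $\{\phi_i\le a\}$, so $\Pr(\phi_i(x+h)\le a)<1/2$.

\begin{lemma}\label{lem:good}
Let $x$ be good.
\begin{enumerate}
\item At least $d$ indices have $\psi_i(x)\le2$.
\item For every $a\le2$, at most $(1+2\eta)d$ indices have $\psi_i(x)\in[a,a+\lambda]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $Z_i=\phi_i(x+h)$. We apply Lemma~\ref{lem:iso} to $\pm\phi_i/\sqrt d$ with $\sigma=\rho/\sqrt d$.

For item 1, (T1) gives $\sum_i\Pr(Z_i\le1)\ge3d(1-d^{-2})\ge2d$. The interval $[0,2]$ is covered by at most $1/\lambda$ intervals as in (T2), so
\[\sum_i\Pr(Z_i<2)\le\frac{(1+\eta)d}\lambda+d^{-2}\cdot d^2\le\frac{2d}\lambda.\]
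If $\psi_i(x)>2$, then $\Pr(Z_i\le1)\le e^{-1/(2\rho^2)}\Pr(Z_i<2)\le\frac\lambda2\Pr(Z_i<2)$. These indices contribute at most $d$ to $\sum_i\Pr(Z_i\le1)$. Hence there are at least $d$ other indices.

For item 2, every index satisfies
\[\Pr(|Z_i-\psi_i(x)|\ge\lambda)\le e^{-1/(2\eta^2)}\le2\eta^2\le\eta/4.\]
Suppose that $q$ indices have $\psi_i(x)\in[a,a+\lambda]$. For each of them, with probability at least $1-\eta/4-d^{-2}\ge1-\eta/2$, the point $x+h$ is typical and $Z_i\in[a-\lambda,a+2\lambda]$. By (T2), $q(1-\eta/2)\le(1+\eta)d$, and so $q\le(1+2\eta)d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
We cover the good points and the bad points separately.

\emph{Good points.} Let $\tau(x)$ be the $m$th smallest of the numbers $\psi_i(x)$. It is $\sqrt d$-Lipschitz, and Lemma~\ref{lem:good} gives $\tau(x)\le2$ at good points. Put
\[A_i=\{x\text{ good}:\psi_i(x)\le\tau(x)\}.\]
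Every good point lies in at least $m$ of these sets. Since $\phi_i\le\psi_i$, we have $A_i\subseteq z_i+K_2\subseteq z_i+[-2,2]^d$.

Consider an open ball of radius $r$ that contains a good point $x$. The function $\psi_i-\tau$ is $2\sqrt d$-Lipschitz, so if the ball meets $A_i$, then $\psi_i(x)\le\tau(x)+4r\sqrt d=\tau(x)+\lambda$. Fewer than $m$ indices have $\psi_i(x)<\tau(x)$. By Lemma~\ref{lem:good}, the ball meets at most $m+(1+2\eta)d$ of the sets $A_i$.

\emph{Bad points.} In each cluster $Q$ fix a point $q$. For integers $0\le j<2m$, let $\theta_j=\frac14+\frac j{4m}$, and for $v\in\Z^d$ put
\[A_{Q,j,v}=Q\cap\left(q+\theta_j\mathbf 1+v+[r,1-r]^d\right).\]
An open ball of radius $r$ meets at most one cluster. For each $j$ it meets at most one of the cubes, since they are at distance at least $2r$ from each other. So it meets at most $2m$ of these sets.

Now let $x\in Q$. A shift $j$ fails to cover $x$ only if some coordinate of $x-q$ is within $r$ of $\theta_j+\Z$. Such a coordinate has absolute value at least $1/5$. Since $|x-q|\le\Delta$, there are at most $25\Delta^2$ such coordinates. Each of them rules out at most $8rm+1$ shifts. Since $8r\le2/\sqrt d$ and $m\ge d/\ln d$, we have $25\Delta^2(8rm+1)\le m$. Thus $x$ lies in at least $m$ of the sets.

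The two families together form the required cover.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonadaptive}]
For item 1, it suffices to obtain list size $\lceil(1+8\eta)d\rceil$ for $\eta\le1/8$ with $e^{O(\Lambda)}d^2\eps^{-2}\ln(1/\delta)$ samples. If $d<e^\Lambda$, Theorem~\ref{thm:old} does this. Otherwise apply Lemma~\ref{lem:reduction} to the cover of Theorem~\ref{thm:cover}. The list size is at most $(1+2\eta)d+4m\le(1+8\eta)d$. Since $r^{-2}=16e^{2\Lambda}d$ and $k/m\le2/\eta$, the number of samples $N=dn$ is as claimed.

For item 2, use item 1 with $\eta=\delta/2$ and failure probability $\delta/2$. Its lists have size at most $k=\lceil(1+\delta/2)d\rceil$. Keep the $d+1$ most likely elements of each list, or the whole list if it is shorter. The discarded elements have total probability at most $(k-d-1)/k\le\delta/2$. So the same algorithm is $(d+1,\eps,\delta)$-list replicable.
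\end{proof}

\subsection{\texorpdfstring{Adaptive Upper Bound for $(d+1)$-List Replicable Algorithms}{Adaptive Upper Bound for (d+1)-List Replicable Algorithms}}
Following \cite{CBPV}, let $R_u(x)=\eps\lfloor(x+u)/\eps\rfloor$, applied coordinatewise to vectors, and let $\mathcal L_p=\{R_u(p):u\in[0,\eps)\}$. Every element of $\mathcal L_p$ is within $\ell_\infty$ distance $\eps$ of $p$. Each coordinate of $R_u(p)$ jumps at most once on $[0,\eps)$, so $|\mathcal L_p|\le d+1$.

In \cite{CBPV} the shift $u$ is random, and failed attempts are repeated. We find $u$ by bisection instead. The late rounds are expensive but involve few coins, so they need no union bound over all $d$ coins. A similar accounting is used in median elimination \cite{EMM}.

\begin{algorithm}[ht]
\caption{Bisection for a shift}\label{alg:bisect}
$I\gets[0,\eps)$, \ $A\gets\{1,\dots,d\}$, \ $\ell_0\gets\lfloor\log_2d\rfloor+1$\;
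\For{$\ell=\ell_0,\ell_0-1,\dots,1$}{
$w_\ell\gets$ the length of $I$, \ $\alpha_\ell\gets w_\ell/(4(\ell+1)^2)$\;
\ForEach{$i\in A$}{
$\hat p_i\gets$ the mean of $\bigl\lceil\frac1{2\alpha_\ell^2}\ln\frac{2\cdot4^\ell}\delta\bigr\rceil$ fresh tosses of coin $i$\;
$b_i\gets$ the point of $[0,\eps)$ with $\hat p_i+b_i\in\eps\Z$\;
}
$H=[a,b)\gets$ a half of $I$ that contains $b_i$ for at most $|A|/2$ indices $i\in A$\;
$A\gets\{i\in A:b_i\in H\}$, \ $I\gets[a+\alpha_\ell,b-\alpha_\ell)$\;
}
\Return $R_u(\hat p)$, where $u$ is the left endpoint of $I$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
In Algorithm~\ref{alg:bisect}, round $\ell$ starts with $|A|<2^\ell$, and $A$ is empty at the end. By Hoeffding's inequality, all estimates of every round $\ell$ have error at most $\alpha_\ell$, except with probability $\sum_\ell2^\ell\cdot\delta4^{-\ell}\le\delta$.

Assume that they do, and consider the round in which coin $i$ leaves $A$. The interval $\hat p_i+H$ contains no multiple of $\eps$. The final shift $u$ lies in $[a+\alpha_\ell,b-\alpha_\ell)$, so both $\hat p_i+u$ and $p_i+u$ lie in $\hat p_i+H$. Therefore $R_u(\hat p_i)=R_u(p_i)$, and the output is $R_u(p)\in\mathcal L_p$.

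We have $w_{\ell-1}=\frac{w_\ell}2\bigl(1-(\ell+1)^{-2}\bigr)$ and $\prod_{\ell\ge1}\bigl(1-(\ell+1)^{-2}\bigr)=\frac12$. Hence $w_\ell\ge\eps2^\ell/(4d)$, and on every run
\[N=O\left(\sum_{\ell\ge1}2^\ell\cdot\frac{d^2\ell^4}{\eps^24^\ell}\left(\ell+\log\frac1\delta\right)\right)=O\left(\frac{d^2}{\eps^2}\log\frac1\delta\right).\qedhere\]
\end{proof}

\subsection{\texorpdfstring{Upper Bound for $k$-List Replicable Algorithms}{Upper Bound for k-List Replicable Algorithms}}
\begin{proof}[Proof of Theorem~\ref{thm:klist}]
Since $k\ge d+1$, Theorem~\ref{thm:old} suffices when $d$ is bounded in terms of $\gamma$. So let $d$ be large, and put
\[s=\frac14\left(\ln\frac k{d\ln d}-10\right).\]
Since $\ln(k/d)\ge\frac\gamma{1+\gamma}\ln k$ and $k\le2^d$, we have $\frac\gamma{8(1+\gamma)}\ln k\le s\le d-1$.

Take the process of density $M=3d\ln d$. Fix an outcome that satisfies both items of Lemma~\ref{lem:counts}, with $s+1$ in place of $s$. The sets $z_i+K_1$ cover $\R^d$. A ball of radius $s/\sqrt d$ around $x$ meets $z_i+K_1$ only if $z_i\in x+K_{s+1}$. The number of such indices is at most
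\[\left(6e^{4(s+2)}+3\right)d\ln d\le e^{4s+10}\,d\ln d=k.\]
So these sets form a $(1,k,s/\sqrt d)$-cover. Lemma~\ref{lem:reduction} gives list size $k$ and
\[N=dn=O\left(\frac{d^2\log(k/\delta)}{\eps^2s^2}+\frac{d\log(d/\delta)}{\eps^2}\right)=O_\gamma(\mathcal N(d,k,\eps,\delta)).\qedhere\]
\end{proof}

\section{Conclusion}
For $k\in[d^{1+\gamma},2^d]$, list replicable bias estimation takes $\Theta_\gamma(\mathcal N(d,k,\eps,\delta))$ samples, with or without adaptivity. For $k=d+1$ and fixed $\delta$, it can be done with $O(d^2/\eps^2)$ non-adaptive samples.

\paragraph{Open Problems.} Two gaps remain. First, at $k=d+1$ our bounds differ by a factor of order $\log d$ for fixed $\delta$, and by $O(\log^2d)$ for adaptive algorithms and arbitrary $\delta$. Second, at list size exactly $d+1$, we do not know a non-adaptive algorithm that is nearly quadratic in $d$ and also polylogarithmic in $1/\delta$. By Lemma~\ref{lem:reduction}, a $(1,d+1,r)$-cover with $r=\widetilde\Omega(1/\sqrt d)$ would give one.

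\appendix
\section{Clusters Are Small}\label{app:clusters}
We prove Lemma~\ref{lem:clusters}, with the parameters of Section~\ref{sec:short} and $d\ge e^\Lambda$. Probabilities are now over the process of density $M=\Lambda^2d$. We show that a large cluster forces a large volume of well-separated tuples of atypical points, and that the expected volume of such tuples is small.

\subsection{Patterns}
Let $D_j=8^j\Lambda$. A \emph{$0$-pattern} is a point of $\R^d$. For $j\ge1$, a \emph{$j$-pattern} is a sequence of $2^j$ points whose two halves are $(j-1)$-patterns, and in which the first points of the two halves are at a distance in $[D_j,2D_j]$.

By induction, a $j$-pattern lies within distance $3D_j$ of its first point. So two points in opposite halves of a $j$-pattern are at distance at least $D_j-6D_{j-1}=D_j/4$.

Choose $J$ so that $T=2^J$ lies in $[3\ln d,6\ln d)$. Then $3D_J=3\Lambda T^3\le\Delta$. Let $\mathcal P\subseteq(\R^d)^T$ be the set of $J$-patterns whose first point is in $[-1,d+1]^d$.

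\begin{lemma}\label{lem:patternvolume}
$\vol(\mathcal P)\le d^{2d}\bigl(640\Lambda/\sqrt d\bigr)^{dT}$.
\end{lemma}
\begin{proof}
A ball of radius $R$ has volume at most $(5R/\sqrt d)^d$. For each $j$, a $J$-pattern consists of $T/2^j$ consecutive $j$-patterns, which we call its blocks of level $j$. Choose the first point, and then go through the blocks from level $J$ down to level $1$. In each block, choose the first point of the second half, which lies in a ball of radius $2D_j$ around a point already chosen. This gives
\[\vol(\mathcal P)\le(2d)^d\prod_{j=1}^J\left(\frac{10\Lambda\,8^j}{\sqrt d}\right)^{dT/2^j}\le(2d)^d\left(\frac{10\Lambda}{\sqrt d}\right)^{d(T-1)}64^{dT},\]
where we used $\sum_{j=1}^JT/2^j=T-1$ and $\sum_jj/2^j\le2$. The claim follows since $2d\sqrt d/(10\Lambda)\le d^2$.
\end{proof}

\subsection{Joint Probability of Atypical Points}
Put $\xi=16e^{33}\Lambda^4\lambda^{1+\eta}$.

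\begin{lemma}\label{lem:joint}
For every $J$-pattern $(x_1,\dots,x_T)$, the probability that none of its points is typical is at most $(e^2\xi)^{dT}$.
\end{lemma}
\begin{proof}
Write $U_x=(x+K_4)\times[0,1]$. By Lemma~\ref{lem:body}, $\nu(U_x)\le e^{16}\Lambda^2d$. A \emph{test at $x$} is a pair $(f,b)$, where $b\in\R$ and $f\le\Lambda$ is a bounded measurable function supported on $U_x$, such that
\[\exp\left(-b+\int(e^f-1)\,d\nu\right)\le\xi^d.\]
The test \emph{fires} if $\sum_if(z_i,u_i)\ge b$.

\emph{One point.} We give a deterministic family of tests at $x$, one of which fires whenever $x$ is not typical.

For (T1), let $f$ be minus the indicator of $(x+K)\times[0,1]$, and let $b=-3d$. This is a test, because $\exp(3d-(1-1/e)\Lambda^2d)\le\lambda^{2d}\le\xi^d$. Every index with $z_i\in x+K$ has $\phi_i(x)\le1$, so the test fires if (T1) fails.

If (T2) fails, then for some integer $0\le j\le3/\lambda$, more than $(1+\eta)d$ points of the process lie in
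\[E_j=\left\{(z,u):u+\sqrt d\,\dist(x-z,K)\in[j\lambda,(j+4)\lambda]\right\}\subseteq U_x.\]
For each $z$, the admissible values of $u$ have measure at most $4\lambda$. So $\nu(E_j)\le e^{-\theta}d$, where $\theta\in(0,\Lambda]$ is defined by $e^{-\theta}=4e^{16}\Lambda^2\lambda$. Let $f$ be $\theta$ times the indicator of $E_j$, and let $b=\theta(1+\eta)d$. This pair fires, and it is a test because $e^{-\theta(1+\eta)d+d}\le\xi^d$.

In total we have at most $3/\lambda+2\le e^d$ tests at $x$.

\emph{All points.} Fix a test $(f_a,b_a)$ at each $x_a$, and let $f=\sum_af_a$. The union of the sets $x_a+K_4$ has $\ell_\infty$ diameter at most $2\Delta+4<d$, so the process is Poisson there. By Markov's inequality and the Laplace functional of a Poisson process, all $T$ tests fire with probability at most
\[\exp\left(-\sum_ab_a+\int(e^f-1)\,d\nu\right)\le\xi^{dT}\exp\left(\int g\,d\nu\right),\qquad g=e^f-1-\sum_a(e^{f_a}-1).\]
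Consider a point $(z,u)$ that lies in $U_{x_a}$ for exactly $q$ indices $a$. If $q\le1$, then $g(z,u)=0$. Otherwise $g(z,u)\le e^{\Lambda q}+q\le2e^{\Lambda q}$. In that case, let $j\ge1$ be the level of the smallest block that contains these $q$ indices. Then $q\le2^j$, and two of the indices, say $a$ and $a'$, lie in opposite halves of that block.

There are $T2^{j-2}$ such pairs at level $j$. Each has $|x_a-x_{a'}|\ge D_j/4$, so Lemma~\ref{lem:body} gives
\[\nu(U_{x_a}\cap U_{x_{a'}})\le e^{16}\Lambda^2d\,\exp\left(-64^j\Lambda^2/1024\right).\]
Since $\Lambda$ is large,
\[\int g\,d\nu\le dT\sum_{j\ge1}2^{j-1}e^{16}\Lambda^2\exp\left(2^j\Lambda-64^j\Lambda^2/1024\right)\le dT.\]
A union bound over the at most $e^{dT}$ choices of tests finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clusters}}
Let $\mathcal W$ be the random set of points that are not typical, and let $V=\vol(\mathcal P\cap\mathcal W^T)$. By Fubini's theorem and Lemmas~\ref{lem:patternvolume} and~\ref{lem:joint},
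\[\EE[V]\le d^{2d}\left(640e^2\Lambda\xi/\sqrt d\right)^{dT}.\]

Next, let $x$ be a bad point. Gaussian concentration gives $\Pr_h(|h|>1)\le e^{-d/2}$, so
\[\Pr\nolimits_h\bigl(x+h\in\mathcal W\cap(x+B)\bigr)\ge d^{-2}-e^{-d/2}\ge(2\pi)^{-d/2}.\]
The density of $h$ is at most $(d/(2\pi\rho^2))^{d/2}$. Therefore
\begin{equation}\label{eq:volume}
\vol(\mathcal W\cap(x+B))\ge(\rho/\sqrt d)^d.
\end{equation}

Suppose that some cluster $Q$ has diameter greater than $\Delta\ge3D_J$. By periodicity we may assume that $Q$ meets $[0,d)^d$. Every $x\in Q$ is joined, by steps of length at most $1$ inside $Q$, to a point at distance more than $D_J+2$ from $x$. So for each $j\le J$, some point of $Q$ is at a distance in $[D_j+2,D_j+3]$ from $x$.

By induction on $j$, every point of $Q$ is the first point of a $j$-pattern in $Q$ whose defining distances at each level $j'$ lie in $[D_{j'}+2,D_{j'}+3]$. Take such a $J$-pattern with first point in $[0,d)^d$. If each of its points is moved by at most $1$, the result is still in $\mathcal P$. By \eqref{eq:volume}, $V\ge(\rho/\sqrt d)^{dT}$.

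By Markov's inequality, such a cluster exists with probability at most $d^{2d}(640e^2\Lambda\xi/\rho)^{dT}$. Finally, $\lambda^\eta=\eta^{C_0}$ and $\Lambda\le C_0\eta^{-2}$, so
\[\frac{640e^2\Lambda\xi}\rho=O\left(\frac{\Lambda^5\lambda^\eta}\eta\right)=O\left(C_0^5\,\eta^{C_0-11}\right).\]
When $C_0$ is large, this is at most $1/e$ for all $\eta\le1/8$. The probability is therefore at most $d^{2d}e^{-dT}\le d^{-d}$.\qed

\end{document}
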